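# Random calls and risk-averse consumers in incentive-based demand response programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some demand response contracts let a consumer declare his own baseline and restrain exaggeration by calling him at random. In the contract of Vuelvas, Ruiz and Gruosso, with risk-neutral consumers and any probability of call below their threshold, the extra load of uncalled users cancels the curtailment of called users in expectation. This paper asks what the random call is worth when consumers dislike the risk it creates. The utility of energy is quadratic with saturation. Each consumer privately knows his baselines, curvature and attitude to risk. The aggregator knows only bounds, including a positive lower bound $a_0$ on absolute risk aversion, and maximizes its worst-case expected profit. Among all mechanisms that never leave an optimizing consumer with a loss, the best guarantee is found exactly in the limit of a wide range of baselines, with an explicit error for finite ranges. The limit is positive if and only if the surplus at stake exceeds $2.455\ldots/a_0$. It is then attained by the original contract with two lump sums and one draw for all events. As the number $T$ of events grows, this contract's probability of call tends to one, and the least total shortfall from the full-information guarantee is $(\ln T+O(1))/a_0$. If participation only has to be attractive in expected utility, the least shortfall is $(\beta+o(1))(\ln T)/a_0$ for an explicit $\beta\in[1/2,1)$, and the same contract with an entry fee attains it.

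## 1. Introduction

Demand response (DR) allows a power system to meet a peak by lowering load instead of raising generation. In incentive-based programs, an aggregator pays consumers for using less energy than a baseline, which stands for what they would have used otherwise. This quantity cannot be metered, and a consumer who can influence it is paid for reductions that never took place (Chao, 2011).

Several mechanisms ask the consumer himself for the baseline. In Vuelvas et al. (2018), he reports a baseline and a reduced consumption, is called at random, and must buy the reported baseline if he is not called. The exaggeration vanishes as the probability of call tends to zero. It is maximal above the threshold $p/(p+p_2)$, where $p$ is the retail price and $p_2$ the incentive price. In Muthirayan et al. (2020a), random calls give exact truthfulness for piecewise linear utilities. In Muthirayan et al. (2020b), smooth utilities and convex penalties are treated, and the optimal report is shown to equate expected marginal utility with the retail price. In Satchidanandan et al. (2022), random baselines are elicited in a repeated market. Consumers are risk neutral in all of these works. A risk-averse consumer appears in Aïd et al. (2022), in a model of hidden effort. Hidden baselines also arise in forest carbon contracts (Mason and Plantinga, 2013), and deforestation contracts with risk-averse agents are studied in Mason (2018).

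The idea that randomness relaxes the incentive constraints of a risk-averse agent is well established. It is developed for selling in Matthews (1983) and Maskin and Riley (1984). In Chawla et al. (2018), binary lotteries are optimal for an uncertainty-averse buyer, and nearly all of his value is extracted as the aversion grows. In Ederer et al. (2018), random reward weights deter a risk-averse worker from gaming an incentive scheme. These are the closest ideas to the one used here. They do not treat a consumer whose hidden baseline determines both his outside option and the service that he delivers.

The present question comes from the numerical example of Vuelvas et al. (2018). With a probability of call of $0.1$, a called user cuts $6$ kWh and an uncalled user adds $2/3$ kWh during the same peak. There are nine uncalled users for each called one, so the load does not fall. Lowering the probability of call does not change this. However, exaggerating the baseline is a bet on being called, and the calculation assumes that the consumer does not mind betting. *How much real reduction can a random call profitably buy from consumers who do mind, and can any other mechanism do better?* For the quadratic model of that paper, with private baselines, curvature and risk attitude, the contributions are the following.

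- The best worst-case profit over all loss-free mechanisms is determined up to an explicit term inversely proportional to the range of baselines. It is achieved, up to that term, by the original contract with two lump sums, or by offering no program when the stakes are below an explicit break-even point. The consumer still reports only quantities of energy.
- For any fixed range of baselines, the least shortfall from the full-information guarantee is shown to be logarithmic in the number of events. The leading constant is found both for loss-free mechanisms and for all voluntary ones. In the contracts that attain it, the probability of call tends to one.

Section 2 gives the setting and Section 3 the aggregator's problem. Section 4 describes the contract. Sections 5 and 6 solve the problems of the consumer and of the aggregator. An example, a discussion and conclusions follow in Sections 7 to 9. Proofs are in the appendices.

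## 2. Setting

A contract covers $T\ge1$ peak events, all of which are known to occur. The case $T=1$ is the timeline of Vuelvas et al. (2018). Contracts are bilateral, so the consumer index is dropped. The average over events is written $\langle\cdot\rangle$, and $x_+=\max(x,0)$. The retail price $p>0$ is given.

**Assumption 1.** In an event with baseline $b$, the consumption $q\in[0,q_{\max}]$ has the money value

$$
G(q;b)=\begin{cases}-\frac{\gamma}{2}q^2+(\gamma b+p)q, & q\le b+p/\gamma,\\[2pt] G(b+p/\gamma;b), & q>b+p/\gamma .\end{cases}
$$

Without DR the user consumes $b$. Let $y=b-q$ be the real reduction. At the retail price it lowers his payoff by

$$
c_\gamma(y)=\max_{\mu\ge -p}\Big\{\mu y-\frac{\mu^2}{2\gamma}\Big\}
=\begin{cases}\gamma y^2/2,& y\ge -p/\gamma,\\ -py-p^2/(2\gamma),& y<-p/\gamma.\end{cases}\tag{1}
$$

The maximum is attained at $\mu=c_\gamma'(y)=\max(\gamma y,-p)$.

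**Definition 1.** The net transfer $t$ is the retail value of the metered energy minus the consumer's actual payment, averaged over events. His gain per event is $w=t-\langle c_\gamma(y)\rangle$.

**Assumption 2.** The consumer maximizes the expected utility of his total gain $Tw$, and his absolute risk aversion (Pratt, 1964) is everywhere at least $a_0>0$. Equivalently, he maximizes $\mathbf E\,u(w)$, where $u\in C^2(\mathbb R)$ satisfies

$$
u'>0,\qquad -u''/u'\ge a:=Ta_0 .
$$

No upper bound on risk aversion is imposed. The least risk-averse consumer has $u_a(w)=-e^{-aw}$. Integrating $(\ln u')'\le -a$ gives

$$
u'(w_1)/u'(w_0)\le e^{-a(w_1-w_0)}\qquad\text{for } w_1\ge w_0. \tag{2}
$$

Let $v>0$ be the aggregator's value of one kWh of real reduction, for instance the wholesale price minus the retail price.

**Assumption 3.** When he signs, the consumer knows his type $\theta=(b_1,\dots,b_T,\gamma,u)$. The aggregator knows only that $u$ satisfies Assumption 2 and that

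$$
b_j\in[b_{\min},b_{\max}],\qquad \gamma\in[\underline\gamma,\bar\gamma],
$$

where $L=b_{\max}-b_{\min}>0$ and $0<\underline\gamma<\bar\gamma$. Moreover, $b_{\min}\ge v/\underline\gamma$ and $q_{\max}>b_{\max}+p/\underline\gamma$.

The last two conditions make the efficient reduction and the saturation point feasible for every type.

## 3. Problem statement

The aggregator may commit to any procedure of messages, random signals and payments based on the meter. Under any such procedure, a consumer can copy the messages and the consumption of another type. Only this fact is used in the upper bounds.

**Definition 2.** A *mechanism* assigns to each type $\theta$ a lottery over $(q_1,\dots,q_T,t)$, with $t$ integrable, such that no type strictly prefers the lottery of another type. The expectation under the lottery of $\theta$ is written $\mathbf E_\theta$.

This covers menus, report-dependent probabilities of call, and baselines estimated from earlier events of the contract. It also covers auctions among consumers, by fixing the other types under dominant strategies, or by including them in the lottery when types are independent.

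**Definition 3.** A mechanism is *voluntary* if $\mathbf E_\theta u(w)\ge u(0)$ for every type. It is *loss-free*, or ex post individually rational, if every type has $w\ge0$ almost surely under his own lottery.

In both cases the contract is binding once signed.

**Definition 4.** The *guarantee* of a mechanism is its worst-case expected profit per event,

$$
\inf_\theta\ \mathbf E_\theta[v\langle y\rangle-t]=\inf_\theta\ \mathbf E_\theta\big[\langle vy-c_\gamma(y)\rangle-w\big]. \tag{3}
$$

Its suprema over loss-free and over voluntary mechanisms are denoted by $\Pi_{\rm LF}$ and $\Pi_{\rm VOL}$.

An aggregator who knew the type would earn $v^2/(2\gamma)$ per event. The full-information guarantee $S$ and the dimensionless stake $N$ are therefore defined as

$$
S=\frac{v^2}{2\bar\gamma},\qquad N=2aS=\frac{Ta_0v^2}{\bar\gamma}.
$$

The problem is to find $\Pi_{\rm LF}$ and $\Pi_{\rm VOL}$ and to compare them with $S$.

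## 4. Contract based on a single call

The aggregator announces an incentive price $p_2\in(0,v]$, a probability of call $\rho\in(0,1)$, a retainer $A$ and a deductible $K$. The odds of a call are $\omega=\rho/(1-\rho)$.

**Stage 1)** For each event, the consumer reports a baseline $\hat b$ and a reduced consumption $\hat q$, with $0\le\hat q\le\hat b\le q_{\max}$.

**Stage 2)** A single signal $r\in\{0,1\}$ is drawn, with $\Pr(r=1)=\rho$, and applies to all events. The consumer observes it and chooses his consumption.

**Definition 5.** In each event the consumer pays

$$
\begin{cases}p\max(\hat b,q)-A,& r=0,\\ pq-p_2(\hat b-q)_++p_2|q-\hat q|+K,& r=1.\end{cases}
$$

For $T=1$ and $A=K=0$, this is the contract of Vuelvas et al. (2018).

## 5. Consumer's optimal choices

The consumer's problem is solved backward. Both results of this section are proved in Appendix A.

### 5.1. Second stage

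Once $r$ is known no risk remains, so this stage is the same as for a risk-neutral consumer. Let $x=\hat b-b$ be the exaggeration in one event, and put

$$
W_0(x)=A-c_\gamma(-x),\qquad W_1(x)=\frac{p_2^2}{2\gamma}+p_2x-K .
$$

**Proposition 1.** *A report with $x<0$ is never optimal. For $x\ge0$, the largest gain in the event is $W_0(x)$ if $r=0$. If $r=1$, the largest gain over $q$ and $\hat q$ is $W_1(x)$, attained only at $q=\hat q=b-p_2/\gamma$. If $0\le x\le p/\gamma$, the gain $W_0(x)$ is attained only at $q=\hat b$.*

### 5.2. First stage

**Theorem 1.** *Suppose that $x\in(0,p/\gamma]$ solves*

$$
\gamma x=\omega p_2\,\frac{u'(W_1(x))}{u'(W_0(x))}. \tag{4}
$$

*Then the consumer's unique optimal choice is, in every event,*

$$
\hat b=q_{r=0}=b+x,\qquad \hat q=q_{r=1}=b-p_2/\gamma .
$$

*The expected real reduction and the expected profit per event are*

$$
R=\frac{\rho p_2}{\gamma}\Big(1-\frac{u'(W_1(x))}{u'(W_0(x))}\Big), \tag{5}
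$$

$$
\Pi=\rho\Big[\frac{(v-p_2)p_2}{\gamma}-p_2x+K\Big]-(1-\rho)\,[vx+A]. \tag{6}
$$

*The same holds for linear $u$, provided that $x<p/\gamma$.*

For linear $u$, equation (4) gives $x=\omega p_2/\gamma$, which is the report found by Vuelvas et al. (2018). Formula (5) then yields the following.

**Corollary 1.** *A risk-neutral consumer delivers $R=0$ for every $\rho<p/(p+p_2)$.*

This cancellation is the quadratic case of the condition of Muthirayan et al. (2020b) that expected marginal utility equals the retail price. Formula (5) shows how risk aversion breaks it. Exaggeration moves money from the uncalled state to the called state, where it is worth less if the consumer is already better off there.

## 6. Aggregator's optimal choices

### 6.1. Parameters and contract properties

Let $\xi_0=2.5128\ldots$ be the positive root of $e^{\xi/2}=1+\xi$, and let

$$
N_0=(1+\xi_0)^2/\xi_0=4.9108\ldots
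$$

For $N>4$, set

$$
p_2=\frac{v+\sqrt{v^2-4\bar\gamma/a}}{2},\qquad\text{so that}\qquad \frac{(v-p_2)p_2}{\bar\gamma}=\frac1a. \tag{7}
$$

Then $\xi=ap_2^2/\bar\gamma$ satisfies $\xi>1$, $avp_2/\bar\gamma=1+\xi$ and $N=(1+\xi)^2/\xi$. The last expression increases for $\xi>1$. Hence

$$
N>N_0\iff \xi>\xi_0\iff \xi/2>\ln(1+\xi). \tag{8}
$$

For $N>N_0$, let $\lambda>v$ solve

$$
\frac{(\lambda-v)d-d^2/2}{\bar\gamma}=\frac{p_2^2}{2\bar\gamma}-\frac1a\ln\frac{a\lambda p_2}{\bar\gamma},\qquad d=\min(\lambda-v,\,p), \tag{9}
$$

and let $V>0$ be the common value of the two sides. The root exists and is unique. Indeed, the left side increases from $0$ to infinity, while the right side decreases and is positive at $\lambda=v$ by (8). The remaining parameters are

$$
\omega=\frac{a\lambda d}{\bar\gamma},\qquad A=\frac{d^2}{2\bar\gamma},\qquad K=V+\frac{p_2d}{\bar\gamma}. \tag{10}
$$

For $N\le N_0$, set $\lambda=v$ and $d=V=0$. None of these quantities depends on the range of baselines or on $\underline\gamma$.

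**Theorem 2.** *Let Assumptions 1–3 hold and let $N>N_0$. Under the contract with parameters (7) and (10), every type*

1. *reports $\hat q=b-p_2/\gamma$ and consumes it when called;*
2. *exaggerates each baseline by at most $d/\bar\gamma$;*
3. *has a nonnegative gain whether or not he is called;*
4. *yields an expected profit of at least $V$ per event.*

The proof is in Appendix B.

### 6.2. Optimality among loss-free mechanisms

**Theorem 3.** *Under Assumptions 1–3, for every $N>0$,*

$$
V\ \le\ \Pi_{\rm LF}\ \le\ V+\frac{\lambda}{a\bar\gamma L}.
$$

*The upper bound holds even if the aggregator knows that $\gamma=\bar\gamma$, that $u=u_a$, and that the baseline is the same in all events.*

The proof is in Appendix C. As $L\to\infty$, the worst case is thus not improved by eliciting curvature or risk attitude, by using more than two signals, or by redrawing the call between events.

**Corollary 2 (break-even point).** *The limit of $\Pi_{\rm LF}$ as $L\to\infty$ is positive if and only if*

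$$
TS>\frac{N_0}{2a_0}=\frac{2.455\ldots}{a_0}.
$$

*Whenever this holds, the payment scheme without lump sums ($A=K=0$) is voluntary and has a positive guarantee for $p_2=\sqrt{\xi_0\bar\gamma/a}$ and all sufficiently small $\rho$.*

**Corollary 3 (need for randomness).** *A voluntary mechanism whose outcomes are deterministic has a guarantee of at most $v^3/(N_0\bar\gamma^2L)$, for every $T$ and $a_0$.*

Both corollaries are proved at the end of Appendix C.

### 6.3. Many events and voluntary participation

The next theorem keeps the range of baselines fixed. Its second part allows mechanisms that expose consumers to arbitrarily large losses.

**Theorem 4.** *Let Assumptions 1–3 hold, and let $a=Ta_0\to\infty$ with the prices $p,v$ and the ranges in Assumption 3 fixed.*

*(a) For loss-free mechanisms,*

$$
\Pi_{\rm LF}=S-\frac{\ln N+O(1)}{a}.
$$

*The contract of Theorem 2 attains this expansion, and it has $1-\rho=\Theta(1/N)$.*

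*(b) For voluntary mechanisms,*

$$
\Pi_{\rm VOL}=S-(\beta+o(1))\frac{\ln N}{a},\qquad \beta=\max\Big\{\frac12,\ \frac{v}{v+p}\Big\}.
$$

*The same contract with an entry fee attains this expansion.*

The proof is in Appendix D. For fixed $a_0$, multiplying by $T$ gives total shortfalls of $(\ln T+O(1))/a_0$ and $(\beta+o(1))(\ln T)/a_0$.

When $v\ge p$, one has $1-\beta=p/(p+v)$, which is the threshold of Vuelvas et al. (2018) at the efficient incentive price. Here it does not limit the probability of call. It is the asymptotic fraction of the shortfall that is saved by dropping the loss-free requirement.

## 7. Illustrative example

The values $p=0.26$ \$/kWh and $\bar\gamma=0.05$ \$/kWh² are taken from Vuelvas et al. (2018). Let $v=0.40$ \$/kWh, $\underline\gamma=0.04$ \$/kWh² and $q_{\max}=40$ kWh, with baselines between 10 and 30 kWh. Take $a_0=0.05$ per dollar, a strong aversion chosen for illustration. Then $S$ is 1.60 dollars per event, and the break-even point is passed at $T=31$. Table 1 is obtained by solving (9).

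**Table 1.** The contract of Theorem 2. Money is in dollars per event, and $p_2$ is in dollars per kWh.

| $T$ | $p_2$ | $\rho$ | $A$ | $K$ | Least $R$ (kWh) | Guarantee $V$ | Upper bound on $\Pi_{\rm LF}$ |
|---|---|---|---|---|---|---|---|
| 40 | 0.32 | 0.67 | 0.11 | 0.77 | 3.7 | 0.11 | 0.36 |
| 100 | 0.37 | 0.95 | 0.68 | 2.69 | 6.8 | 0.75 | 0.88 |
| 400 | 0.39 | 0.99 | 0.68 | 3.36 | 7.7 | 1.31 | 1.35 |

In every row $\rho$ exceeds $p/(p+p_2)$, which is below $0.45$. A risk-neutral consumer would therefore report $q_{\max}$. The bound of Corollary 3 for deterministic mechanisms is about 0.26 dollars per event, however long the contract is.

## 8. Discussion

The contract does not aim at a truthful baseline. The rare uncalled consumer overconsumes by a substantial amount, and the retainer compensates him for it. This makes any further exaggeration costly in the state where money matters most to him, so that a small chance of not being called is enough to restrain him. The deductible recovers most of the surplus of the least flexible called consumer.

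The single draw is what lets this effect accumulate. With independent draws and exponential utility, expected utility factors over events, and each report is chosen as if $T=1$.

The results have several limits. Baselines are known at signing, discomfort is valued as money, the consumer cannot insure the call, and the aggregator can commit to the draw. The benchmark $S$ is a worst case, so more flexible consumers may keep large rents. The break-even point concerns loss-free mechanisms, and $\Pi_{\rm VOL}$ is determined only asymptotically. The converse in Theorem 4(b) uses the presence of arbitrarily risk-averse types.

## 9. Conclusions

In the quadratic model, the probability-of-call contract below its threshold buys no real reduction from risk-neutral consumers. With risk-averse consumers and enough at stake, two lump sums make it worst-case optimal among loss-free mechanisms as the range of baselines grows. An entry fee makes its shortfall optimal to leading order among all voluntary mechanisms as the number of events grows.

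Two problems remain open: the exact value of $\Pi_{\rm VOL}$ at finite stakes, and the case in which consumers learn their baselines after the draw.

## Appendix A. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Since $\hat b-q=x+y$, the gain in an event with $r=0$ is

$$
A-p(x+y)_+-c_\gamma(y).
$$

For $x\le0$ its maximum is $A$, at $y=0$. For $x\ge0$ it increases strictly on $y\le-x$. On $y>-x$ its derivative is $-p-c_\gamma'(y)\le0$, with strict inequality when $y>-p/\gamma$. So $y=-x$ is a maximizer, and it is the only one if $x\le p/\gamma$.

The gain with $r=1$ is

$$
p_2(x+y)_+-c_\gamma(y)-p_2|q-\hat q|-K\ \le\ \Big(\frac{p_2^2}{2\gamma}+p_2x\Big)_+-K,
$$

because $c_\gamma\ge0$ and $p_2y-c_\gamma(y)$ has the unique maximizer $y=p_2/\gamma$. For $x\ge0$, equality holds exactly when $q=\hat q=b-p_2/\gamma$, which is feasible by Assumption 3.

Raising a negative $x$ to zero leaves the best uncalled gain unchanged and strictly raises the best called gain. Hence $x<0$ is never optimal. ∎

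*Proof of Theorem 1.* By Proposition 1, the consumer chooses $x_1,\dots,x_T\ge0$ to maximize $\rho u(\langle W_1\rangle)+(1-\rho)u(\langle W_0\rangle)$. Replacing all $x_j$ by their mean preserves $\langle W_1\rangle$ and does not lower $\langle W_0\rangle$. It strictly raises $\langle W_0\rangle$ if the mean is at most $p/\gamma$ and the $x_j$ are not all equal, since $W_0$ is concave, and strictly so on $[0,p/\gamma]$.

It remains to maximize

$$
J(x)=\rho u(W_1(x))+(1-\rho)u(W_0(x)),\qquad x\ge0.
$$

Under Assumption 2, $J$ is strictly concave. For linear $u$ it is concave, and strictly so on $[0,p/\gamma]$. Its derivative is

$$
J'(x)=\rho p_2u'(W_1(x))-(1-\rho)\min(\gamma x,p)\,u'(W_0(x)).
$$

A root of (4) in the stated range is therefore the unique maximizer. It is feasible by Assumption 3.

Substituting (4) into $R=\rho p_2/\gamma-(1-\rho)x$ gives (5). The net transfers are $A$ when $r=0$ and $p_2(x+p_2/\gamma)-K$ when $r=1$, which gives (6). ∎

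## Appendix B. Proof of Theorem 2

Put

$$
w^*=\frac1a\ln\frac{a\lambda p_2}{\bar\gamma},\qquad x^*=\frac d{\bar\gamma}.
$$

By (8), $aw^*>\ln(1+\xi_0)>1$. By (9) and $\lambda-v\ge d$, one has $V=p_2^2/(2\bar\gamma)-w^*$ and $V\ge A$. Consequently,

$$
\frac{p_2^2}{2\bar\gamma}-A\ \ge\ w^*>\frac1a. \tag{B.1}
$$

*Reports.* Fix a type and let $k=\bar\gamma/\gamma\ge1$. Since $x^*\le p/\gamma$,

$$
W_1(x^*)=w^*+(k-1)\frac{p_2^2}{2\bar\gamma},\qquad W_0(x^*)=\Big(1-\frac1k\Big)A\le(k-1)A.
$$

By (B.1),

$$
a\,[W_1(x^*)-W_0(x^*)]\ \ge\ aw^*+k-1\ \ge\ aw^*+\ln k=\ln\frac{a\lambda p_2}{\gamma}>0.
$$

By (2) and (10), the right side of (4) at $x^*$ is then at most $\omega\gamma/(a\lambda)=\gamma x^*$. At $x=0$ the right side is positive. Hence (4) has a root $x\in(0,x^*]$, and Theorem 1 gives statements 1 and 2.

*No losses.* At this root, $W_0(x)=A-\gamma x^2/2\ge0$. Moreover, by (4),

$$
\frac{u'(W_1(x))}{u'(W_0(x))}=\frac{\gamma x}{\omega p_2}\le\frac{d}{\omega p_2}=e^{-aw^*}<1 .
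$$

Since $u'$ decreases, $W_1(x)>W_0(x)\ge0$.

*Profit.* Expression (6) decreases in both $x$ and $\gamma$. By (7) and (10),

$$
\Pi\ \ge\ \rho\Big(\frac1a+V\Big)-(1-\rho)\Big(\frac{vd}{\bar\gamma}+A\Big).
$$

The left side of (9) shows that $vd/\bar\gamma+A=\lambda d/\bar\gamma-V=\omega/a-V$. Since $(1-\rho)\omega=\rho$, the lower bound equals $V$. ∎

## Appendix C. Proof of Theorem 3 and its corollaries

The lower bound is Theorem 2 if $N>N_0$. Otherwise it is attained by offering no program. For the upper bound, write $c=c_{\bar\gamma}$.

*Step 1: a pointwise inequality.* It is claimed that, for all $y\in\mathbb R$ and $w\ge0$,

$$
\Phi(y,w):=vy-c(y)-w-\frac{\lambda}{\bar\gamma}e^{-aw}c'(y)\ \le\ V. \tag{C.1}
$$

First take $w=0$. For $y<-p/\bar\gamma$, the function $\Phi(y,0)$ has slope $v+p>0$. For $y\ge-p/\bar\gamma$, it equals $(v-\lambda)y-\bar\gamma y^2/2$. Its maximum is therefore at $y=-d/\bar\gamma$, with value $[(\lambda-v)d-d^2/2]/\bar\gamma=V$.

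Let $y_c=1/(a\lambda)$. If $y\le y_c$, then

$$
\partial_w\Phi=-1+\frac{a\lambda}{\bar\gamma}e^{-aw}c'(y)\le0,
$$

so $\Phi(y,w)\le\Phi(y,0)\le V$.

If $y\ge y_c$, the maximum over $w$ occurs at $e^{aw}=a\lambda y$. It equals

$$
f(y)=vy-\frac{\bar\gamma y^2}{2}-\frac{1+\ln(a\lambda y)}{a},\qquad\text{with}\qquad yf'(y)=-\bar\gamma y^2+vy-\frac1a .
$$

Here $f(y_c)=\Phi(y_c,0)\le V$, and $f(y)\to-\infty$ as $y\to\infty$. If $N\le4$, then $f$ is nonincreasing. If $N>4$, its only possible interior local maximum is at $p_2/\bar\gamma$, where (7) gives

$$
f(p_2/\bar\gamma)=\frac{p_2^2}{2\bar\gamma}-\frac1a\ln\frac{a\lambda p_2}{\bar\gamma}.
$$

For $N>N_0$ this is $V$. For $4<N\le N_0$ it is $[\xi/2-\ln(1+\xi)]/a\le0=V$, by (8). This proves (C.1).

*Step 2: incentives.* This step is the usual envelope argument (Milgrom and Segal, 2002). Take a loss-free mechanism and consider the types $(b,\dots,b,\bar\gamma,u_a)$, indexed by $b$. Define

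$$
\phi(b';b)=\mathbf E_b\exp\big(-a[t-\langle c(b'-q)\rangle]\big),\qquad Z(b)=\phi(b;b)\in(0,1].
$$

Definition 2 gives $Z(b')\le\phi(b';b)$. Since consumption is bounded, $|c'|$ is bounded on the relevant range by some constant $M$. Thus $Z(b')\le Z(b)e^{aM|b'-b|}$ for all $b,b'$, and $Z$ is Lipschitz.

By dominated convergence, $\phi(\cdot\,;b)$ is differentiable. It lies above $Z$ and touches it at $b$. Hence, for almost every $b$,

$$
Z'(b)=a\,\mathbf E_b\big[e^{-aw}\langle c'(y)\rangle\big].
$$

*Step 3: integration.* Apply (C.1) to each pair $(y_j,w)$, average over events, and take expectations. For almost every $b$,

$$
\mathbf E_b\big[\langle vy-c(y)\rangle-w\big]\le V+\frac{\lambda}{a\bar\gamma}Z'(b).
$$

The guarantee is at most the left side for every $b$. Averaging over $[b_{\min},b_{\max}]$ and using $Z(b_{\max})-Z(b_{\min})\le1$ proves the upper bound. ∎

*Proof of Corollary 2.* The first statement follows from Theorem 3. For the second, let $A=K=0$ and $p_2=\sqrt{\xi_0\bar\gamma/a}=v\sqrt{\xi_0/N}<v$. The contract is voluntary, because $x=0$ gives nonnegative gains in both states.

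For every $x\ge0$, one has $W_1-W_0\ge\xi_0/(2a)$. By (2), the ratio in (4) is at most $1/(1+\xi_0)$. If $\omega p_2\le p$, equation (4) therefore has a root $x\le\omega p_2/[\gamma(1+\xi_0)]$, and (6) gives

$$
\Pi\ge\frac{\rho p_2}{\gamma}\Big[v-p_2-\frac{v+\omega p_2}{1+\xi_0}\Big].
$$

The bracket does not depend on the type. As $\omega\to0$, it tends to $v\sqrt{\xi_0}\,(N_0^{-1/2}-N^{-1/2})>0$. ∎

*Proof of Corollary 3.* A deterministic voluntary mechanism is loss-free, and preferences between sure outcomes do not depend on $u$. The outcomes of the types in Step 2 thus satisfy the same incentive constraints with $a$ replaced by any $a'>0$. Take $a'=N_0\bar\gamma/v^2$, for which $V=0$ and $\lambda=v$, and apply the upper bound of Theorem 3. ∎

## Appendix D. Proof of Theorem 4

Let $m=\min(p,v)$, so that $\beta=v/(v+m)$.

*Part (a).* By (7), $p_2\to v$ and $p_2^2/(2\bar\gamma)=S-O(1/a)$. The left side of (9), as a function of $\lambda$, does not depend on $a$ and tends to infinity. Since $V\le S$, the root $\lambda>v$ stays bounded. Hence $aw^*=\ln N+O(1)$, and

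$$
V=S-\frac{\ln N+O(1)}a .
$$

Theorem 3 gives the same expansion for $\Pi_{\rm LF}$. By (9), $d=\min(\sqrt{2\bar\gamma V},p)\to m$. Then (10) gives $\omega=\Theta(N)$.

*Part (b), construction.* Put

$$
\delta=\frac{w^*}{p_2+d},\qquad F=d\delta-\frac{\bar\gamma\delta^2}{2}=(1-\beta+o(1))\frac{\ln N}{a}.
$$

For large $a$, one has $\delta\le x^*$. Under the contract of Theorem 2, every type can choose $x=x^*-\delta$ and obtain

$$
W_1(x)\ge w^*-p_2\delta=d\delta\ge F,\qquad W_0(x)\ge A-\frac{\bar\gamma}{2}(x^*-\delta)^2=F.
$$

The contract therefore remains voluntary with a fee of $F$ per event. With the fee, a consumer with utility $u$ acts as a consumer with utility $u(\cdot-F)$ acts without it. The shifted utility also satisfies Assumption 2. By Theorem 2, the guarantee is at least

$$
V+F=S-(\beta+o(1))\frac{\ln N}{a}.
$$

*Part (b), converse.* A very risk-averse type must be offered a lottery with almost no losses. The argument shows that the least risk-averse type earns a rent by copying that lottery from a slightly lower baseline.

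Take a voluntary mechanism with finite guarantee $S-\ell$, and fix $\varepsilon\in(0,1/6)$. Define

$$
h=\frac{\ln N}{a(v+m)},\qquad \eta=\begin{cases}0,&p\le v,\\ h/v,&p>v,\end{cases}\qquad \frac1\gamma=\frac1{\bar\gamma}+\eta .
$$

For large $a$, the following types, with baselines constant over events, are admissible:

$$
\theta'=(b_{\max}-h,\ \gamma,\ u_a),\qquad \theta_n=(b_{\max},\ \bar\gamma,\ u_{na}),\quad n=1,2,\dots
$$

Below, $y$, $w$ and $\mathbf E_n$ refer to type $\theta_n$ and his lottery.

*Step 1: the incentive constraint.* Let

$$
g(y)=c_{\bar\gamma}(y)-c_\gamma(y-h)-\eta v^2/2 .
$$

By copying $\theta_n$, type $\theta'$ gains $w+\langle g(y)\rangle+\eta v^2/2$. Under his own lottery the surplus is at most $v^2/(2\gamma)=S+\eta v^2/2$, so by (3) his expected gain is at most $\ell+\eta v^2/2$. Jensen's inequality and Definition 2 then give

$$
e^{-a\ell}\le\mathbf E_n\big[e^{-aw}e^{-a\langle g(y)\rangle}\big]. \tag{D.1}
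$$

*Step 2: bounds on $g$.* Use (1) with $\mu=c_\gamma'(y-h)\ge-p$, as an equality for $c_\gamma(y-h)$ and as a lower bound for $c_{\bar\gamma}(y)$. This gives

$$
g(y)\ge\mu h+\frac\eta2(\mu^2-v^2).
$$

If $p\le v$, the right side is at least $-ph$. If $p>v$, it equals $h(\mu+v)^2/(2v)-vh$. In both cases,

$$
g(y)\ge-mh\qquad\text{for all }y. \tag{D.2}
$$

Since $h\to0$ and $\gamma\to\bar\gamma$, for large $a$ the condition $y\ge(1-\varepsilon)v/\bar\gamma$ implies $\mu\ge(1-2\varepsilon)v$. Using $\eta v\le h$,

$$
g(y)\ge(1-4\varepsilon)vh\qquad\text{for }y\ge(1-\varepsilon)v/\bar\gamma. \tag{D.3}
$$

*Step 3: the lottery of $\theta_n$ is nearly efficient.* Let $D(y)=S-vy+c_{\bar\gamma}(y)\ge0$. Voluntary participation and Jensen's inequality give $\mathbf E_nw\ge0$. By (3), $\mathbf E_n\langle D(y)\rangle\le\ell$, and in particular $\ell\ge0$. Markov's inequality gives

$$
\Pr\big(\langle D(y)\rangle>\varepsilon^3S\big)\le\frac{\ell}{\varepsilon^3S}=\frac{2a\ell}{\varepsilon^3N}.
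$$

The function $D$ is convex and vanishes at $v/\bar\gamma$, so $D(y)\ge\varepsilon^2S$ for $y<(1-\varepsilon)v/\bar\gamma$. When $\langle D(y)\rangle\le\varepsilon^3S$, the condition in (D.3) therefore fails in at most a fraction $\varepsilon$ of the events. In that case (D.2) and (D.3) give

$$
\langle g(y)\rangle\ge(1-\varepsilon)(1-4\varepsilon)vh-\varepsilon mh\ge(1-6\varepsilon)vh.
$$

Since $avh=\beta\ln N$ and $amh=(1-\beta)\ln N$, it follows that

$$
\mathbf E_ne^{-a\langle g(y)\rangle}\le N^{-(1-6\varepsilon)\beta}+\frac{2a\ell}{\varepsilon^3}N^{-\beta}. \tag{D.4}
$$

*Step 4: conclusion.* Voluntary participation of $\theta_n$ means that $\mathbf E_ne^{-naw}\le1$. Every $X\ge0$ satisfies $X\le2+2^{1-n}X^n$. Apply this to $X=e^{-aw}$ in (D.1), and use (D.2) and (D.4):

$$
e^{-a\ell}\le\Big(2+\frac{4a\ell}{\varepsilon^3}\Big)N^{-(1-6\varepsilon)\beta}+2^{1-n}N^{1-\beta}.
$$

Letting $n\to\infty$ removes the last term. Thus either $a\ell>\ln N$, or

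$$
a\ell\ge(1-6\varepsilon)\beta\ln N-\ln\big(2+4\varepsilon^{-3}\ln N\big).
$$

The required size of $a$ does not depend on the mechanism. Since $\varepsilon$ is arbitrary, $\Pi_{\rm VOL}\le S-(\beta-o(1))(\ln N)/a$. ∎

## References

Aïd, R., Possamaï, D., Touzi, N., 2022. Optimal electricity demand response contracting with responsiveness incentives. Mathematics of Operations Research 47.

Chao, H., 2011. Demand response in wholesale electricity markets: the choice of customer baseline. Journal of Regulatory Economics 39, 68–88.

Chawla, S., Goldner, K., Miller, J.B., Pountourakis, E., 2018. Revenue maximization with an uncertainty-averse buyer. Proceedings of SODA. arXiv:1703.08607.

Ederer, F., Holden, R., Meyer, M., 2018. Gaming and strategic opacity in incentive provision. RAND Journal of Economics 49, 819–854.

Maskin, E., Riley, J., 1984. Optimal auctions with risk averse buyers. Econometrica 52, 1473–1518.

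Mason, C.F., 2018. Optimal contracts for discouraging deforestation with risk averse agents. CESifo Working Paper 7067.

Mason, C.F., Plantinga, A.J., 2013. The additionality problem with offsets: optimal contracts for carbon sequestration in forests. Journal of Environmental Economics and Management 66, 1–14.

Matthews, S.A., 1983. Selling to risk averse buyers with unobservable tastes. Journal of Economic Theory 30, 370–400.

Milgrom, P., Segal, I., 2002. Envelope theorems for arbitrary choice sets. Econometrica 70, 583–601.

Muthirayan, D., Kalathil, D., Poolla, K., Varaiya, P., 2020a. Mechanism design for demand response programs. IEEE Transactions on Smart Grid 11. arXiv:1712.07742.

Muthirayan, D., Baeyens, E., Chakraborty, P., Poolla, K., Khargonekar, P.P., 2020b. A minimal incentive-based demand response program with self reported baseline mechanism. IEEE Transactions on Smart Grid 11. arXiv:1901.02923.

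Pratt, J.W., 1964. Risk aversion in the small and in the large. Econometrica 32, 122–136.

Satchidanandan, B., Roozbehani, M., Dahleh, M.A., 2022. A two-stage mechanism for demand response markets. arXiv:2205.12236.

Vuelvas, J., Ruiz, F., Gruosso, G., 2018. Limiting gaming opportunities on incentive-based demand response programs. Applied Energy 225. arXiv:1802.08604.
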